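\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Pass Complexity of Spectral Risk Minimization\\ for Every Spectrum and Shift Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the spectrum of a spectral risk measure governs the number of data passes needed to minimize it over smooth, regularized convex losses. The answer is a number $J_\sigma(\kappa)$, computed from the condition number $\kappa$ and the $\ell_1$ distance between the spectrum $\sigma$ and vectors with comparable entries. In the large-sample regime, a new algorithm converges linearly in $\tilde O(J_\sigma(\kappa)\ln(1/\varepsilon))$ passes. It needs no shift cost, no Lipschitz bound and no separation between the losses. Up to logarithms, $J_\sigma(\kappa)$ passes are also necessary, for every spectrum and for every method that visits the data by uniform sampling or in a prearranged order. The count is of order $1$ for the exponential spectral risk, $\kappa^{1/5}$ for the $2$-extremile and $\kappa^{1/4}$ for the conditional value-at-risk, and every exponent in $[0,1/3]$ occurs. For a positive shift cost we obtain, up to logarithms, the asymptotic rate of weighted empirical risk minimization, with the shift cost entering only through an additive logarithmic term.
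\end{abstract}

\section{Introduction}

Variance reduction minimizes an average of $n$ smooth, strongly convex losses in $O(\ln(1/\varepsilon))$ passes over the data once $n$ exceeds the condition number. Distributionally robust learning replaces the average by the least favorable of a family of weighted averages. We study the objective
\begin{equation}\label{eq:obj}
F(w)=\max_{q\in\Pcal(\sigma)}\Big\{\sum_{i=1}^n q_i\ell_i(w)-\Omega(q)\Big\}+\frac\mu2\norm{w}^2,\qquad w\in\R^d .
\end{equation}
The \emph{spectrum} $\sigma$ is a probability vector with $\sigma_1\le\dots\le\sigma_n$, and $\Pcal(\sigma)$ is the convex hull of its permutations. The penalty is typically $\Omega(q)=\nu D_f(q\Vert\ones/n)$, an $f$-divergence multiplied by a \emph{shift cost} $\nu\ge0$. At $\nu=0$ the maximum is a spectral risk, such as the conditional value-at-risk (CVaR), the extremile or the exponential spectral risk measure (ESRM).

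Let the losses be convex and $L$-smooth, and put $\kappa=1+L/\mu$ and $\kappa_\sigma=n\sigma_n$. \citet{prospect} set out to minimize \eqref{eq:obj} incrementally at an unconditional linear rate. For $G$-Lipschitz losses, their method Prospect takes $O((n+\kappa\kappa_\sigma)\ln(1/\varepsilon))$ oracle calls when $\nu$ is large. For small $\nu$ their bound grows polynomially in $G^2/(\mu\nu)$. At $\nu=0$ they require the losses at the optimum to be distinct. This leaves open whether robustness has an intrinsic cost, and which feature of the risk measure would cause it. \emph{The aim of this paper is to find that cost for each spectrum.}

\paragraph{Contributions.}
We define the \emph{imbalance} $J_\sigma(\kappa)$ in \eqref{eq:J} and prove three statements about it. In this summary, suppose that $n\ge\kappa\kappa_\sigma$, so that any fixed reweighting of the data can be minimized in $O(\ln(1/\varepsilon))$ passes.
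\begin{enumerate}
\item For every $\nu\ge0$, $\tilde O(J_\sigma(\kappa)\ln(1/\varepsilon))$ passes suffice (Theorem~\ref{thm:upper}). Here $\tilde O$ hides powers of $\ln(2n\kappa)$ only.
\item For a strongly convex penalty, $\tilde O(J_\sigma(\kappa)\ln(2+1/\nu)+\ln(1/\varepsilon))$ passes suffice, with $\nu$ and $\varepsilon$ measured relative to the initial gap (Theorem~\ref{thm:upper}).
\item For every spectrum and every $\nu\ge0$, $\tilde\Omega(J_\sigma(\kappa))$ passes are necessary for methods that sample uniformly or follow a prearranged order (Theorem~\ref{thm:lower}). The updates of the method are unrestricted.
\end{enumerate}
In particular, $\kappa_\sigma$ does not determine the difficulty. The $0.5$-CVaR, $2$-extremile and $1$-ESRM used in the experiments of \citet{prospect} all have $\kappa_\sigma\le2$, but their pass complexities are polynomially different (Table~\ref{tab:ex}).

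\paragraph{Related Work.}
LSVRG \citep{lsvrg} needs a large shift cost. Saddle-point SAGA \citep{saddle}, DRAGO \citep{drago} and the methods of \citet{duallinear} converge linearly for $\nu>0$, with a power of $G^2/(\mu\nu)$ multiplying $\ln(1/\varepsilon)$. For $\nu=0$, SOREL \citep{sorel} has the sublinear rate $\tilde O(1/\sqrt\varepsilon)$. Full-batch methods that linearize the losses inside the maximum are free of $G$ and $\nu$, and take $O(\sqrt\kappa\ln(1/\varepsilon))$ passes \citep[Section 2.3]{nesterov}; see also \citet{drao}. We use the same kind of subproblem, and $J_\sigma(\kappa)$ never exceeds $\kappa^{1/3}$. A cube root already appears in the lower bound of \citet{ball} for the maximum of smooth losses. Their upper bounds, and the extension to divergence balls by \citet{balldro}, depend on $G$ and are polynomial in $1/\varepsilon$.

Our algorithm draws on primal-dual averaging \citep{excessive}, on Bregman steps as in relatively smooth optimization \citep{relative}, and on the damping of an accelerated step \citep{ms}. For averages, lower bounds are known under oblivious sampling \citep{oblivious} and under arbitrary sampling \citep{ws}. Our lower bound uses the local smoothing technique of \citet{gn}.

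\section{Measuring the Imbalance of a Spectrum}\label{sec:imb}

Throughout, $n\ge2$, $\mu>0$, and each $\ell_i$ is convex and $L$-smooth. The penalty $\Omega$ is convex, continuous and non-negative on $\Pcal(\sigma)$, and vanishes at $\ones/n$. We write $r_i=\ell_i+\frac\mu2\norm{\cdot}^2$ and $F^\star=\min F$. An oracle call returns $(\ell_i(w),\nabla\ell_i(w))$ for one pair $(i,w)$, and $n$ calls make a pass.

\paragraph{The Imbalance.}
For $J\ge1$, define
\begin{equation}\label{eq:J}
\delta_\sigma(J)=\min_{0\le\tau\le\sigma_n}\sum_{i=1}^n\big[(\sigma_i-\tau)_++(\tau/J-\sigma_i)_+\big],
\qquad
J_\sigma(\kappa)=\min\{J\ge1:\ \kappa\,\delta_\sigma(J)\le J^3\}.
\end{equation}
Thus $\delta_\sigma(J)$ is the $\ell_1$ distance from $\sigma$ to the non-negative vectors whose entries are within a factor $J$ of each other. It is continuous and non-increasing in $J$. Taking $\tau=0$ or $\tau=\sigma_n$ gives
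\[
J_\sigma(\kappa)\le\min\{\kappa^{1/3},\ (\kappa\kappa_\sigma)^{1/4},\ \sigma_n/\sigma_1\}.
\]

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Risk & Spectrum & Order of $J_\sigma(\kappa)$\\
\midrule
$\gamma$-ESRM & $\sigma_i\propto e^{\gamma i/n}$ & $1$\\
$b$-extremile, $b>1$ & $\sigma_i=(\frac in)^b-(\frac{i-1}n)^b$ & $\kappa^{(b-1)/(4b-3)}$\\
Proportional hazards, $0<a<1$ & $\sigma_{n+1-i}=(\frac in)^a-(\frac{i-1}n)^a$ & $\kappa^{(1-a)/(3-2a)}$\\
$p$-CVaR, $p\le1/2$ & $np$ entries equal to $1/(np)$ & $\min\{(\kappa/p)^{1/4},\kappa^{1/3}\}$\\
\bottomrule
\end{tabular}
\caption{The imbalance for $\kappa\le n$. Constants may depend on $\gamma$, $b$ and $a$.}
\label{tab:ex}
\end{table}

\paragraph{Comparable Weights.}
We explain informally where \eqref{eq:J} comes from. Suppose that we hold weights $p$ and a minimizer $z$ of $p^\top r$, and that we linearize every loss at $z$. If the adversary's next weights satisfy $q\lesssim Jp$, then the linearization error under $q$ is at most about $J$ times the error under $p$. The latter is a finite sum with fixed weights, which variance reduction handles well. So steps of size $1/J$ are safe, whatever the value of $\kappa$.

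\paragraph{Light Weights and Reserves.}
This reasoning fails for an example whose weight is small and then jumps. We protect such a \emph{light} example by adding a reserve to its loss, proportional to the logarithm of its inverse weight. A jump releases part of the reserve. The released amount pays for the linearization error, and also for the shorter step that a large jump forces. Keeping the reserves costs an amount proportional to the total weight of the light examples, which is at most $\delta_\sigma(J)$. This is affordable when $\kappa\delta_\sigma(J)\le J^3$.

\section{The Reserve Algorithm}\label{sec:alg}

\paragraph{Instantiating the Weights.}
The algorithm runs on a compact convex set $Q$ of probability vectors in $\R^N$, with $N\le2n$. Each coordinate $j$ is attached to an example, whose regularized loss we also call $r_j$. Adding the coordinates attached to the same example must map $Q$ into $\Pcal(\sigma)$, and $\Omega$ is evaluated at this merged vector. We are given caps $\tau_j\in[0,1]$ with $q_j\le\tau_j$ on $Q$, and a number $J\in[1,\kappa]$. Put
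\[
\Lambda=\ln(2n\kappa),\qquad \theta=\frac1{200\Lambda J},\qquad \pi=\frac1{N\kappa}.
\]
Coordinate $j$ is \emph{light} at $p$ if $p_j+\pi<\tau_j/(2J)$. We require that
\begin{equation}\label{eq:light}
\sum_{j\text{ light at }p}p_j\le J^3/\kappa\qquad\text{for every }p\in Q.
\end{equation}
For problem \eqref{eq:obj}, take $J=J_\sigma(\kappa)$, let $\tau$ attain $\delta_\sigma(J)$, and use two copies of each example:
\begin{equation}\label{eq:split}
Q=\Pcal(\min\{\sigma,\tau\})\times\Pcal((\sigma-\tau)_+).
\end{equation}
The caps are $\tau$ on the first block and $1$ on the second. Lemma~\ref{lem:split} verifies \eqref{eq:light}.

\paragraph{The Model Problem.}
The state consists of a point $x$, weights $p\in Q$ and a bound $\Delta$ on the duality gap. Define the allowance $b_j$, the reserve $s_j$ and the scale $\gamma$ by
\[
b_j=\frac{p_j+\pi}{8\theta},\qquad s_j=65\ln_+\frac{2\tau_j}{b_j},\qquad \gamma=\frac{\kappa\theta^2\Delta}{J},
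\]
where $\ln_+t=\ln\max\{t,1\}$. Note that $s_j\le65\Lambda$, so $\theta s_j\le1/J$. Reserves are bought and released through the concave function $\Gamma(q)=\sum_j\Gamma_j(q_j)$ on $\R^N$, where
\[
\Gamma_j(t)=\tfrac1J\min\{t,b_j/J\}-(t-b_j)_+\ \text{ if $j$ is light at $p$},\qquad \Gamma_j=0\ \text{ otherwise}.
\]
Given an approximate minimizer $z$ of $p^\top r$, let $y=(1-\theta)x+\theta z$. We use two models of $r_j((1-\theta)x+\theta v)$:
\begin{align*}
A_j(v)&=(1-\theta)r_j(x)+\theta\big[r_j(z)+\ip{\nabla r_j(z),v-z}\big],\\
U_j(v)&=r_j(y)+\theta\ip{\nabla r_j(y),v-z}+\tfrac12\kappa\mu\theta^2\norm{v-z}^2 .
\end{align*}
The adversary divides each weight between the two, and may put at most $b_j$ on the first. On $\mathcal S=\{(a,c)\in\R_+^{2N}: a\le b,\ a+c\in Q\}$, writing $q=a+c$, its payoff is
\begin{equation}\label{eq:game}
\mathcal M(v;a,c)=a^\top A(v)+c^\top U(v)-\gamma\norm{c}_1+(1-\theta)\gamma\,q^\top s+\gamma\Gamma(q)-\Omega(q).
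\end{equation}
Finally, let $B_j(v)=r_j(v)-r_j(z)-\ip{\nabla r_j(z),v-z}$ and $V=p^\top B$. Each round of Algorithm~\ref{alg} approximately minimizes $\Theta+V/4$, where $\Theta(v)=\max_{\mathcal S}\mathcal M(v;\cdot)$.

\begin{algorithm}[h]
\caption{Reserve}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} $Q$, caps $(\tau_j)$, $J$, initial state $(x,p,\Delta)$, accuracy $\varepsilon$.
\While{$\Delta>\varepsilon$}
\State\label{l:z} Find $z$ with $\norm{\nabla(p^\top r)(z)}^2\le\mu\theta\Delta/16$.
\State Build \eqref{eq:game} from one pass at each of $x$, $y$ and $z$.
\State\label{l:w} Find $w$ and $(a,c)\in\argmax_{\mathcal S}\mathcal M(w;\cdot)$ with $\norm{\nabla_v\mathcal M(w;a,c)+\nabla V(w)/4}^2\le\mu\theta\Delta/16$.
\State $q\gets a+c$ and $\lambda\gets1/(1+2\kappa\theta^2\norm{c}_1)$.
\State $x\gets x+\lambda\theta(w-x)$, \ $p\gets p+\lambda\theta(q-p)$, \ $\Delta\gets(1-\theta/2)\Delta$.
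\EndWhile
\Statex \textbf{Output:} $x$.
\end{algorithmic}
\end{algorithm}

\paragraph{Computational Aspects.}
Lines~\ref{l:z} and~\ref{l:w} minimize a finite sum with fixed weights plus a known strongly convex function. We solve them by Katyusha \citep{katyusha} with uniform sampling. A proximal step on $\Theta$ is an explicit convex program and uses no oracle calls. It costs much more arithmetic than a step of Prospect. Our bounds count oracle calls and are not running-time bounds.

\paragraph{Convergence Analysis.}
Start from $x=w_0$ and from the element $p$ of \eqref{eq:split} that is constant on each block. Take $\Delta=\Delta_0\ge2\big(F(w_0)-\min_w\frac1n\sum_ir_i(w)\big)$. For non-negative losses, $\Delta_0=2F(w_0)$ is valid.

\begin{theorem}\label{thm:upper}
Let $J=J_\sigma(\kappa)$ and $0<\varepsilon\le\Delta_0/2$. Algorithm~\ref{alg} returns $x$ with $F(x)-F^\star\le\varepsilon$, and its expected number of oracle calls is
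\[
O\Big(\big(n+\sqrt{n\kappa\kappa_\sigma}\big)\,\Lambda^2\cdot J\ln\frac{\Delta_0}\varepsilon\Big).
\]
If $\Omega$ is $\bar\nu$-strongly convex for some $\bar\nu>0$, then with one restart the factor $J\ln(\Delta_0/\varepsilon)$ can be replaced by
\[
J\ln\Big(2+\frac{n^2\kappa^2\Delta_0}{\bar\nu}\Big)+\ln\frac{\Delta_0}{\varepsilon}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. One has $\bar\nu=2n\nu$ for the $\chi^2$ penalty and $\bar\nu=\nu$ for the Kullback--Leibler penalty.

\section{A Matching Lower Bound}\label{sec:lower}

\paragraph{Class of Methods.}
A randomized algorithm is \emph{$\omega$-diffuse}, for $\omega\ge1$, if it chooses examples as follows. Before the run it fixes a sequence of indices, possibly at random, called its schedule. At each call it decides, from all it has seen, either to take the next scheduled index or to draw an index from a distribution of its choice with all probabilities at most $\omega/n$. It then queries that example at any point. Its computation and memory are unlimited.

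Prospect, LSVRG, DRAGO, SOREL, full-batch methods, random reshuffling and Algorithm~\ref{alg} are $1$-diffuse. Sampling from the current adversarial weights, as in the Moreau variant of Prospect, is $\kappa_\sigma$-diffuse.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Fix $\sigma,\Omega,L,\mu$ with $\kappa\kappa_\sigma\le n$ and $J=J_\sigma(\kappa)\ge C_0\ln^2n$, and let $1\le\omega\le J$. For every $\omega$-diffuse algorithm making at most
\[
\frac{c_0\,nJ}{\omega\ln^2n}
\]
calls, there are convex $L$-smooth losses in dimension $n^{O(1)}$ on which, with probability at least $1/2$, its output $\hat w$ satisfies $F(\hat w)-F^\star\ge c_0(F(0)-F^\star)>0$.
\end{theorem}

On these instances one can take $\Delta_0=n^{O(1)}(F(0)-F^\star)$, so for $\omega=1$ the two theorems agree up to powers of $\ln n$. If $J<C_0\ln^2n$, Theorem~\ref{thm:upper} is already within logarithms of the $\Omega(n)$ calls needed to locate a single non-zero loss. Theorem~\ref{thm:lower} holds for every fixed penalty, so the additive term in Theorem~\ref{thm:upper} cannot be dropped either.

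\paragraph{Idea of the Construction.}
The minimizer encodes a secret path in a binary tree of depth about $J$. Each node owns a random binary word, stored one bit at a time in a small block of examples. Another loss can certify whether a node is on the path, but only to an algorithm that knows a constant fraction of its word. A diffuse algorithm needs a constant fraction of a pass to collect those bits, and then advances by only $O(\ln n)$ levels. The large entries of $\sigma$ carry the examples on the secret path, and the small entries keep the other examples from affecting the optimum. The proof is in Appendix~\ref{app:lower}.

\section{Discussion}

For diffuse methods in the large-sample regime, the cost of spectral risk minimization is set by the imbalance of the spectrum. Spectra whose entries are comparable cost no more than the average, up to logarithms, even with ties and no shift cost. A positive shift cost confines the extra cost of the other spectra to an initial phase.

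Three questions remain open. Our lower bound does not cover methods that concentrate their queries on a few adaptively chosen examples, and we do not know whether they can always achieve $\tilde O(1)$ passes. We do not claim tightness when $\kappa\kappa_\sigma\gg n$, or in the logarithmic factors, including $\ln(1/\varepsilon)$. Finally, it would be useful to attain Theorem~\ref{thm:upper} with inexpensive iterations.

\appendix
\part*{Appendix}
Appendix~\ref{app:spec} contains the facts about spectra that both theorems use. Appendices~\ref{app:upper} and~\ref{app:lower} prove the theorems, each with its own notation. Appendix~\ref{app:tech} states the standard results that we cite.

\section{Properties of the Spectrum}\label{app:spec}

\begin{lemma}\label{lem:split}
Merging maps the set \eqref{eq:split} onto $\Pcal(\sigma)$, and this set satisfies \eqref{eq:light}.
\end{lemma}
\begin{proof}
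For a sorted vector $\sigma$, the support function of $\Pcal(\sigma)$ is $l\mapsto\sum_i\sigma_il_{(i)}$, which is additive in $\sigma$. Both $\min\{\sigma,\tau\}$ and $(\sigma-\tau)_+$ are sorted, which gives the first claim. A light coordinate of the first block has $p_j\le(\tau/J-p_j)_+$. The sum of the right side over that block is convex and symmetric in $p$. It is therefore at most its value at $\min\{\sigma,\tau\}$, which is $\sum_i(\tau/J-\sigma_i)_+$. The second block has total mass $\sum_i(\sigma_i-\tau)_+$. Together these give $\delta_\sigma(J)\le J^3/\kappa$.
\end{proof}

\begin{lemma}\label{lem:groups}
Let $n\ge3$, $\kappa\kappa_\sigma\le n$ and $J=J_\sigma(\kappa)$, with $J^3\ge4\ln n$. There are an integer $m$ and $h>0$ such that $\sigma$ has at least $m$ entries $\ge h$ and at least $mJ$ entries $\le h/J$, and
\[
m\ \ge\ \kappa mh\ \ge\ J^3/(4\ln n).
\]
\end{lemma}
\begin{proof}
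Since $J>1$, continuity gives $\delta:=\delta_\sigma(J)=J^3/\kappa$. Choose $\tau>0$ with $\sum_i(\sigma_i-\tau)_+=\delta/2$. Then $\sum_i(\tau/J-\sigma_i)_+\ge\delta/2$, so at least $\delta J/(2\tau)$ entries are below $\tau/J$. The entries above $\tau$ sum to at least $\delta/2$, and $\sum_{k\le n}1/k\le2\ln n$. Hence for some $k$, the $k$-th largest entry $h$ satisfies $h>\tau$ and $kh\ge\delta':=\delta/(4\ln n)$. Put $m=\lceil\delta'/h\rceil\le k$. The displayed bounds follow from $h\le\sigma_n\le1/\kappa$. Also $\delta'/h\ge\kappa\delta'\ge1$, so $m\le2\delta'/h\le\delta/(2\tau)$, which gives the count of small entries.
\end{proof}

\paragraph{The Examples.}
The ESRM has $\sigma_n/\sigma_1\le e^\gamma$. For the CVaR, the sum in \eqref{eq:J} is affine in $\tau$, so $\delta_\sigma(J)=\min\{1,(1-p)/(pJ)\}$.

For the extremile, $\sigma_i\asymp(i/n)^{b-1}/n$, and $\tau=\sigma_n$ gives $\delta_\sigma(J)\lesssim J^{-b/(b-1)}$. Conversely, if $\tau\le1/(2n)$ the sum is at least $1/2$. Otherwise, order $nJ^{-1/(b-1)}$ entries lie below $1/(4nJ)$, and each contributes at least $1/(4nJ)$.

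For proportional hazards, the $k$-th largest entry has order $k^{a-1}n^{-a}$, and $\tau=\min\{J\sigma_1,\sigma_n\}$ gives $\delta_\sigma(J)\lesssim J^{-a/(1-a)}$. Conversely, if $\tau\ge2J/n$ the sum is at least $1$. Otherwise, order $nJ^{-1/(1-a)}$ entries exceed $4J/n$, and each contributes at least $2J/n$.

When $\kappa\le n$, both counts tend to infinity with $n$ at the values of $J$ in Table~\ref{tab:ex}. Solving $\kappa\delta_\sigma(J)=J^3$ gives the table.

\section{Convergence Analysis of Reserve}\label{app:upper}

We work with any $Q$ satisfying \eqref{eq:light}. Let
\[
\Psi(v,q)=q^\top r(v)-\Omega(q),\qquad F_Q(v)=\max_{q\in Q}\Psi(v,q),\qquad D(p)=\min_v\Psi(v,p).
\]
For $t\in[0,\tau_j]$ and $\beta>0$, let $\phi_j(t,\beta)=65\,t\ln_+(2\tau_j/\beta)-(t-\beta)_+$. It vanishes for $\beta\ge2\tau_j$. For almost every $\beta<2\tau_j$,
\begin{equation}\label{eq:slope}
-65t\le\partial\phi_j/\partial\ln\beta\le-64t .
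\end{equation}
So $\phi_j$ is non-negative and non-increasing in $\beta$. With $\phi(u,b)=\sum_j\phi_j(u_j,b_j)$, the Lyapunov function is $H-D(p)$, where
\[
H=\max_{u\in Q}\big\{\Psi(x,u)+\gamma\phi(u,b)\big\}\ \ge\ F_Q(x).
\]
We show that the inequality $H-D(p)\le\Delta$ is preserved, and then bound the cost of a round. A superscript $+$ marks the next state, and $m=\norm{c}_1$.

\subsection{Step 1: Bound the evolution of the reserves.}

\begin{lemma}\label{lem:reserve}
For every supergradient $g$ of $\Gamma$ at $q$ and every $u\in Q$,
\[
\phi(u,b^+)\le\phi(u,b)+\lambda\,u^\top(g-\theta s).
\]
\end{lemma}
\begin{proof}
We argue for each coordinate. Since $b_j^+-b_j=\lambda(q_j-p_j)/8$ and $p_j\le8\theta b_j$,
\[
b_j^+/b_j\ge1+\lambda\big(q_j/(8b_j)-\theta\big).
\]
If $j$ is not light, then $b_j\ge\tau_j/(16\theta J)\ge4\tau_j$ and $b_j^+\ge2\tau_j$, so both sides vanish. For light $j$ we apply \eqref{eq:slope} in three cases.

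\emph{Case $q_j<b_j/J$.} Here $\ln(b_j^+/b_j)\ge-2\lambda\theta$, so $\phi_j$ increases by at most $130\lambda\theta u_j$. Also $g_j=1/J=200\Lambda\theta$, so $g_j-\theta s_j\ge135\Lambda\theta\ge130\theta$.

\emph{Case $b_j/J\le q_j<b_j$.} Here $g_j\ge0$ and $\ln(b_j^+/b_j)\ge\ln(1+\lambda/(16J))\ge\lambda/(32J)$. So $\phi_j$ decreases by at least $64u_j\min\{s_j/65,\lambda/(32J)\}\ge\lambda u_j\theta s_j$.

\emph{Case $q_j\ge b_j$.} Here $g_j\ge-1$ and $\ln(b_j^+/b_j)\ge\lambda/32$. Since $b_j\le\tau_j$, we have $s_j/65\ge\ln2$. So $\phi_j$ decreases by at least $2\lambda u_j\ge\lambda u_j(1+\theta s_j)$.
\end{proof}

\subsection{Step 2: Bound the model from both sides.}

\begin{lemma}\label{lem:primal}
Suppose that $(a,c)$ maximizes $\mathcal M(w;\cdot)$, and let $\tilde x=(1-\theta)x+\theta w$. There is a supergradient $g$ of $\Gamma$ at $q=a+c$ such that, for all $u\in Q$,
\[
\Psi(\tilde x,u)+\gamma\phi(u,b)+\gamma\,u^\top(g-\theta s)\le\Theta(w)+V(w)/4 .
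\]
\end{lemma}
\begin{proof}
The function $\Gamma$ is finite and concave. By the sum rule, it has a supergradient $g$ at $q$ such that $(a,c)$ remains a maximizer when $\Gamma$ is replaced in \eqref{eq:game} by the linear function $\ip{g,\cdot}$. The new maximum is at most $\Theta(w)$, because $0=\Gamma(0)\le\Gamma(q)-g^\top q$.

Evaluate the new payoff at $a'=\min\{u,b\}$ and $c'=(u-b)_+$. It equals
\[
a'^\top A(w)+c'^\top U(w)-\Omega(u)+\gamma\phi(u,b)+\gamma\,u^\top(g-\theta s).
\]
Convexity gives $A_j(w)\ge r_j(\tilde x)-\theta B_j(w)$, and smoothness gives $U_j(w)\ge r_j(\tilde x)$. Finally, $\frac\mu2\norm{w-z}^2\le B_j(w)\le\frac{\kappa\mu}2\norm{w-z}^2$ implies $\pi\sum_jB_j(w)\le V(w)$. Hence $\theta a'^\top B(w)\le\theta b^\top B(w)\le V(w)/4$.
\end{proof}

\begin{lemma}\label{lem:dual}
For all $v\in\R^d$ and $(a,c)\in\mathcal S$, with $q=a+c$ and $m=\norm{c}_1$,
\[
\mathcal M(v;a,c)\le(1-\theta)H+\theta\Psi(v,q)+\kappa\theta^2m\,V(v)-\gamma m+\theta\Delta/4 .
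\]
\end{lemma}
\begin{proof}
By convexity, both $A_j(v)$ and the affine part of $U_j(v)$ are at most $(1-\theta)r_j(x)+\theta r_j(v)$. The quadratic parts of $U$ contribute at most $\kappa\theta^2mV(v)$. By \eqref{eq:light} and $N\pi=1/\kappa$,
\[
\gamma\sum_{j\text{ light}}\frac{b_j}{J^2}\le\frac{\kappa\theta^2\Delta}{J}\cdot\frac{2J^3/\kappa}{8\theta J^2}=\frac{\theta\Delta}4 .
\]
Coordinates that are not light have $q_j\le b_j$. Therefore $\gamma\Gamma(q)\le\theta\Delta/4-(1-\theta)\gamma\sum_j(q_j-b_j)_+$. The terms with factor $1-\theta$ now add up to $\Psi(x,q)+\gamma\phi(q,b)\le H$.
\end{proof}

\subsection{Step 3: Contract the gap and count the oracle calls.}

\begin{lemma}\label{lem:contract}
If $H-D(p)\le\Delta$, then $H^+-D(p^+)\le\Delta^+$.
\end{lemma}
\begin{proof}
We have $x^+=(1-\lambda)x+\lambda\tilde x$, $\gamma^+\le\gamma$ and $\phi\ge0$. Convexity and Lemmas~\ref{lem:reserve} and~\ref{lem:primal} give
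\[
H^+\le(1-\lambda)H+\lambda\big(\Theta(w)+V(w)/4\big).
\]
The function $\mathcal M(\cdot;a,c)+V/4$ is $(\mu/4)$-strongly convex. By Line~\ref{l:w}, $w$ minimizes it up to $\theta\Delta/8$. Put $\rho=1/4+\kappa\theta^2m$. Lemma~\ref{lem:dual} then yields, for every $v$,
\begin{equation}\label{eq:Hplus}
H^+\le(1-\lambda\theta)H+\lambda\theta\Psi(v,q)+\lambda\rho V(v)-\lambda\gamma m+3\theta\Delta/8 .
\end{equation}
By Line~\ref{l:z} and Young's inequality,
\begin{equation}\label{eq:V}
\Psi(v,p)-D(p)\ge V(v)+\ip{\nabla(p^\top r)(z),v-z}\ge V(v)/2-\theta\Delta/16 .
\end{equation}
The choice of $\lambda$ ensures $\lambda\rho\le(1-\lambda\theta)/2$. Since $\Psi(v,\cdot)$ is concave,
\[
\lambda\theta\Psi(v,q)+\lambda\rho V(v)\le\Psi(v,p^+)-(1-\lambda\theta)D(p)+\theta\Delta/16 .
\]
Moreover $\lambda\gamma m=(1-\lambda)\Delta/(2J)\ge(1-\lambda)\theta\Delta$. Substitute both bounds into \eqref{eq:Hplus} and minimize over $v$:
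\[
H^+-D(p^+)\le(1-\lambda\theta)\Delta-(1-\lambda)\theta\Delta+\tfrac7{16}\theta\Delta\le(1-\theta/2)\Delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cost}
If $H-D(p)\le\Delta$, a round takes $O((n+\sqrt{n\kappa\kappa_\sigma})\Lambda)$ oracle calls in expectation.
\end{lemma}
\begin{proof}
The merged weights are at most $\sigma_n$, so $p^\top\ell$ is an average of $n$ convex $\kappa_\sigma L$-smooth functions. Fact~\ref{f:kat} therefore applies to $p^\top r$ and to $S=\Theta+V/4$, with condition number $O(\kappa\kappa_\sigma)$. We show that in both cases it suffices to reduce the initial error by a factor polynomial in $\kappa/\theta$. By Markov's inequality, a run of the stated length does so with probability at least $1/2$. The gradient conditions are checked with $O(1)$ passes, and the run is repeated on failure.

For Line~\ref{l:z}, start at $x$. The initial error is $\Psi(x,p)-D(p)\le\Delta$, and error $\theta\Delta/(32\kappa)$ suffices by smoothness.

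For Line~\ref{l:w}, let $(\bar w;a,c)$ be an exact saddle point of $\mathcal M+V/4$, so that $\bar w$ minimizes $S$. Let $w^\star$ minimize $F_Q$, with value $F_Q^\star$. Then $D(p)\le F_Q^\star\le H\le F_Q^\star+\Delta$, and \eqref{eq:V} gives $V(w^\star)\le3\Delta$. Lemma~\ref{lem:primal} gives $S(\bar w)\ge F_Q^\star-2\gamma\ge F_Q^\star-2\kappa\Delta$. The function $\mathcal M(\cdot;a,c)+V/4$ is $\rho\mu$-strongly convex, where $\rho=1/4+\kappa\theta^2\norm{c}_1$. So Lemma~\ref{lem:dual} at $v=w^\star$ implies
\[
\tfrac12\rho\mu\norm{\bar w-w^\star}^2\le(2+2\kappa)\Delta+3\rho\Delta .
\]
Together with $\frac\mu2\norm{z-w^\star}^2\le V(w^\star)$, this gives $\norm{z-\bar w}^2=O(\kappa\Delta/\mu)$.

Let $T$ be the proximal gradient map for $\Theta+V/4$ with step $4/(\kappa\mu)$. By Fact~\ref{f:pg}, $S(T(z))-S(\bar w)=O(\kappa^2\Delta)$. Run Katyusha from $T(z)$ to obtain $\tilde v$, and put $w=T(\tilde v)$. Take for $(a,c)$ the dual part of a saddle point of the problem that defines $T(\tilde v)$. Then $(a,c)$ maximizes $\mathcal M(w;\cdot)$, and the gradient in Line~\ref{l:w} equals
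\[
\tfrac14\big[\nabla V(w)-\nabla V(\tilde v)-\kappa\mu(w-\tilde v)\big].
\]
Its norm is at most $\frac{\kappa\mu}2\norm{w-\tilde v}\le\kappa\mu\norm{\tilde v-\bar w}$, because $T$ is nonexpansive and fixes $\bar w$. By strong convexity, $S(\tilde v)-S(\bar w)\le\theta\Delta/(128\kappa^2)$ suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:split}, $F_Q=F$ for the set \eqref{eq:split}. The initial $p$ merges to $\ones/n$, so $F(w_0)-D(p)\le\Delta_0/2$. Its light coordinates form a union of whole blocks. Every $u\in Q$ therefore has the same mass on them as $p$, which is at most $J^3/\kappa$. Since $\phi_j=0$ on the other coordinates,
\[
H-F(w_0)\le65\Lambda\gamma J^3/\kappa=65\Lambda\theta^2J^2\Delta_0\le\Delta_0/2 .
\]
So $H-D(p)\le\Delta$ holds initially, and by Lemma~\ref{lem:contract} in every round. It implies $F(x)-F^\star\le\Delta$. There are $O(\Lambda J\ln(\Delta_0/\varepsilon))$ rounds, and Lemma~\ref{lem:cost} gives the first claim.

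Now let $\Omega$ be $\bar\nu$-strongly convex. Run the algorithm until $\Delta\le\bar\nu/(18n^2\kappa^2)$, and let $\bar p$ be the merged weights. The function $D$ is $\bar\nu$-strongly concave on $\Pcal(\sigma)$, and its maximizer $q^\star$ has $D(q^\star)=F^\star$ by the minimax theorem. Hence $\norm{\bar p-q^\star}\le\pi/3$, where now $\pi=1/(n\kappa)$. Restart from $(x,\bar p,\Delta)$ with
\[
N=n,\qquad J=1,\qquad Q=\{q\in\Pcal(\sigma):\norm{q-\bar p}_\infty\le\pi\},\qquad \tau_j=\min\{1,\bar p_j+\pi\}.
\]
Every $p\in Q$ has $p_j+\pi\ge\max\{\bar p_j,\pi\}\ge\tau_j/2$. So no coordinate is ever light, \eqref{eq:light} holds, and $H=F_Q(x)\le F(x)$. The invariant thus holds at the restart, and $O(\Lambda\ln(\Delta_0/\varepsilon))$ further rounds give $F_Q(x)-F^\star\le\Delta\le\varepsilon$.

It remains to check that $F_Q(x)=F(x)$. Let $q_x$ attain $F_Q(x)$. Since $q^\star\in Q$ and $\Psi(x,q^\star)\ge F^\star$, strong concavity gives $\frac{\bar\nu}2\norm{q_x-q^\star}^2\le\Delta$. Therefore $\norm{q_x-\bar p}\le2\pi/3$, and the added constraint is inactive at $q_x$. \qed

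\section{Proof of the Lower Bound}\label{app:lower}

Take $m$ and $h$ from Lemma~\ref{lem:groups}. For a small absolute constant $c_1$, let
\[
K=\lfloor c_1J/\ln n\rfloor,\qquad s=\lfloor m/(2K)\rfloor,\qquad W=100K,\qquad \eta=1/(1000K).
\]
We choose $c_1$ small, then $C_0$ large, then $c_0$ small. Since $J^3\le\kappa\le n$, both $n$ and $K$ are large. Moreover $s\ge J^2$, $K/J\le0.01$ and $2KsW\le mJ$. We first build an unpenalized objective $F_0$ with regularization constant $\eta$, and rescale it at the end.

\subsection{Step 1: Construct a random instance.}

Consider the complete binary tree of depth $K$, with root $o$, and write $v^-$ for the parent of $v$. Fix unit vectors $e_v$ with $|\ip{e_v,e_{v'}}|\le n^{-2}$ for $v\ne v'$. Random sign vectors provide these in dimension $O(n^4K)$. Write $x_v=\ip{x,e_v}$. By Gershgorin's theorem,
\begin{equation}\label{eq:bessel}
\textstyle\sum_{v\in X}x_v^2\le2\norm{x}^2\quad\text{for every set $X$ of at most $n$ nodes.}
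\end{equation}

There are $2KsW$ examples called \emph{sensors}, labeled by $[K]\times[s]\times[W]\times\{0,1\}$. Each node $v$ of depth $k\ge1$ draws positions $c_v\in[W]^s$ and a word $\xi_v\in\{0,1\}^s$, independently and uniformly. For a word $\zeta\in\{0,1\}^s$, let
\[
S_v(\zeta)=\{(k,j,c_v(j),\zeta_j):j\in[s]\},\qquad S_v=S_v(\xi_v).
\]
The \emph{block} of $v$ consists of the $2s$ sensors $(k,j,c_v(j),\cdot)$. Independently, draw a uniform \emph{secret path} $o=v_0,v_1,\dots,v_K$. At a secret node every word is \emph{admissible}. At any other node $v$, a word is admissible if it agrees with $\xi_v$ in at most $3s/4$ places.

The variable is $w=(x,u)$, where $u$ has one coordinate per sensor. With $R=2\sqrt K$, put
\[
f_i(x)=\max\Big\{0,\ \max_{v:\,i\in S_v}(x_{v^-}-x_v-\eta),\ 4(\norm x-R)\Big\}.
\]
This function is convex and $4$-Lipschitz. Let $\tilde f_i$ be its Moreau envelope with parameter $\eta/16$. By Fact~\ref{f:moreau}, $(f_i-\eta/2)_+\le\tilde f_i\le f_i$. The loss of sensor $i$ is
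\[
\ell_i(x,u)=\big(\tilde f_i(x)-\sqrt s\,u_i\big)/(hs).
\]
The sensor losses do not depend on the secret path.

A \emph{generator} is a vector $g=\big(-0.9\,e_o,\ (\ones_S+y)/\sqrt s\big)$. Here $y$ has entries in $\{0,1/J\}$, and $S$ is the union of the sets $S_v(\zeta_v)$ along some root-to-leaf path, with admissible words $\zeta_v$. Let $\mathcal G$ be the convex hull of the generators, and let
\[
E(w)=\max_{g\in\mathcal G}\big\{\ip{g,w}-\tfrac\eta2\norm g^2\big\}.
\]
This function is convex and $(1/\eta)$-smooth, and its gradient is the unique maximizer. On $\mathcal G$ we have $\norm g^2\le0.81+2K+4KW/J^2\le4K$, so $\frac\eta2\norm g^2\le0.002$. Let $h_0\ge mh/2$ be the sum of the $\lceil m/2\rceil$ largest entries of $\sigma$. We add $\lceil m/2\rceil$ examples called \emph{hubs}, each with loss $(E+2)/h_0$.

All other losses are zero. There are at least $Ks$ of them, because $n\ge m+mJ$. The examples receive their indices through a uniformly random permutation. Every loss is convex, with smoothness constant
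\begin{equation}\label{eq:smooth}
O\big(K^2/(mh)\big)=\eta\cdot O\big(\kappa K^3\ln n/J^3\big)\le\eta(\kappa-1).
\end{equation}

\subsection{Step 2: Show that an accurate point reveals the secret leaf.}

Let $\bar v_k$ be the sibling of $v_k$, and let $Z=\bigcup_kS_{\bar v_k}$. A root-to-leaf path contains at most one $\bar v_k$, and an admissible word there meets $Z$ in at most $3s/4$ sensors. Any other node $v$ of depth $k$ can meet $Z$ only where $c_v(j)=c_{\bar v_k}(j)$. Along a fixed path, the number of these coincidences is binomial with mean at most $Ks/W=s/100$. It exceeds $s/50$ with probability at most $e^{-s/300}$. A union bound over the $2^K$ paths shows that the event
\[
\mathcal E_0:\quad |S\cap Z|\le0.77s\ \text{ for every generator}
\]
has probability at least $0.9$.

We say that $(x,u)$ \emph{lists} the leaves $v$ with $x_v\ge0.04$, provided that there are at most $n$ of them. Otherwise it lists nothing.

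\begin{lemma}\label{lem:geometry}
We have $1.99\le F_0(0)\le2$ and $\min F_0\ge-810$. On $\mathcal E_0$, $\min F_0\le1.9$. Every point with $F_0\le1.95$ lists $v_K$.
\end{lemma}
\begin{proof}
Let $x^\circ=\sum_{k=0}^Ke_{v_k}$ and $u_i^\circ=\tilde f_i(x^\circ)/\sqrt s$. Then $\norm{x^\circ}\le R$, and $x_v^\circ$ is within $\eta/2$ of the indicator that $v$ is secret. So $0\le\tilde f_i(x^\circ)\le\ones\{i\in Z\}$ and $\norm{u^\circ}^2\le K$. At $w^\circ=(x^\circ,u^\circ)$ the hub losses are positive and all other losses vanish. Hence on $\mathcal E_0$,
\[
F_0(w^\circ)=2+E(w^\circ)+\tfrac\eta2\norm{w^\circ}^2\le2-0.899+0.77+K/J+0.003\le1.9 .
\]
In the same way, $F_0(0)=2+E(0)\in[1.99,2]$.

For the lower estimates we choose one $q\in\Pcal(\sigma)$. Give the largest entries of $\sigma$ to the hubs, and entries $\le h/J$ to all sensors. Pair each of the $Ks$ sensors in $S^\star=\bigcup_kS_{v_k}$ with a zero loss that holds an entry $\ge h$. Averaging within each pair, we can give these sensors weight exactly $h$. The vector $g=(-0.9e_o,(q_i/(h\sqrt s))_i)$ then lies in $\mathcal G$. With this $q$ and this $g$, the terms linear in $u$ cancel. Writing $t=\min_{0\le k\le K}x_{v_k}$, we get
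\begin{align*}
F_0(x,u)&\ge1.998-0.9x_o+\sum_{k=1}^K\big[(x_{v_{k-1}}-x_{v_k})_+-\tfrac32\eta\big]+\tfrac\eta2\norm x^2\\
&\ge1.99-0.9x_o+(x_o-t)+\tfrac\eta2\norm x^2\ \ge\ 1.99-0.9t+\tfrac\eta2\norm x^2 .
\end{align*}
If $t>0$, then \eqref{eq:bessel} gives $\norm x^2\ge Kt^2/2$, so $F_0\ge1.99-0.9t+t^2/4000\ge-810$. If $t\le0$, then $F_0\ge1.99$.

Finally, $F_0\le1.95$ forces $t\ge0.04$ and $\frac\eta2\norm x^2\le t\le\norm x\sqrt{2/K}$. Thus $\norm x^2=O(K)$. By \eqref{eq:bessel}, only $O(K)\le n$ leaves have $x_v\ge0.04$, and $v_K$ is among them.
\end{proof}

\subsection{Step 3: Bound the progress of a diffuse algorithm.}

Let $a=\lceil4\log_2n\rceil$, which is at most $K$. Divide the calls into \emph{windows} of length $T_0=\lfloor n/(100\omega)\rfloor$.

\begin{lemma}\label{lem:info}
An $\omega$-diffuse algorithm making $T\le\lfloor K/a\rfloor T_0$ calls outputs a point that lists $v_K$ with probability at most $0.3$.
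\end{lemma}
\begin{proof}
A query at $(x,u)$ \emph{touches} a non-root node $v$ if $\norm x\le3R$ and $x_{v^-}-x_v>\eta/2$. In that case $v$ or its parent has a coordinate exceeding $\eta/4$ in absolute value. By \eqref{eq:bessel}, a query touches $O(K^3)\le n$ nodes.

By Fact~\ref{f:moreau}, the answer of sensor $i$ depends on $f_i$ only within distance $\eta/4$ of $x$. If $\norm x>3R$, the last term of $f_i$ dominates there. Otherwise the terms of untouched nodes are non-positive there. So the answer is determined by the query and the set of touched nodes $v$ with $i\in S_v$. Call bit $j$ of a node $v$ of depth $k$ \emph{exposed} once a sensor $(k,j,c_v(j),\cdot)$ has been queried at a point that touches $v$.

We define three events, each of probability at least $0.9$. The union bounds below use $T\le nJ$ and $s\ge J^2\ge C_0^2\ln^4n$.

\emph{Event $\mathcal E_1$: in each window, at most $s/10$ distinct sensors of each secret node's block are queried.} Given the instance and the past, a sampled index falls in a given block with probability at most $2s\omega/n$. The scheduled calls of a window lie in a stretch of $T_0$ consecutive entries of the schedule. The indices of a block form a uniform $2s$-subset of $[n]$, independent of the schedule. The two counts are thus dominated by a binomial and a hypergeometric variable, each with mean at most $s/50$. Each exceeds $s/20$ with probability at most $e^{-s/150}$. Take a union bound over secret nodes, windows and starting points of stretches.

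\emph{Event $\mathcal E_2$: no hub answer guesses a secret word.} At each hub query, write the maximizer as a convex combination of at most $2KsW+1\le n$ generators. This is possible by Carath\'eodory's theorem, and we use a fixed rule that ignores the words $\xi_{v_k}$. The event says that whenever one of these generators uses a secret node $v$ with at most $s/10$ exposed bits, its word at $v$ agrees with $\xi_v$ in at most $3s/4$ places.

To bound its probability, condition on all randomness except the words $\xi_{v_k}$. The hub loss does not depend on these words, and the sensor answers depend only on exposed bits. So at every query the unexposed bits are independent and uniform given the past. By Hoeffding's inequality, a given word violates the condition with probability at most $e^{-2(0.15)^2s}$. There are at most $TnK$ words.

\emph{Event $\mathcal E_3$: no lucky jump.} Let $I$ be the instance. Let $I_k$ be the same instance, except that secret nodes deeper than $k$ obey the admissibility rule of the other nodes. Run the algorithm on each $I_k$ with the same random seed. The event says that, for every $r\ge0$ with $(r+1)a\le K$, the run on $I_{ra}$ neither touches nor lists a secret node of depth at least $(r+1)a$. That run depends on the secret path only through its first $ra$ steps. It touches or lists at most $n(T+1)$ nodes, and each one of depth at least $(r+1)a$ is secret with conditional probability at most $2^{-a}$. The failure probability is at most $Kn(T+1)n^{-4}\le0.1$.

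Assume that all three events hold. We prove by induction on $r$, while $(r+1)a\le K$, that the runs on $I$ and $I_{ra}$ coincide during the first $r+1$ windows. In the run on $I$, no secret node deeper than $ra$ is touched during the first $r$ windows. This is vacuous for $r=0$, and otherwise follows from the case $r-1$ and $\mathcal E_3$. By $\mathcal E_1$, each such node has at most $s/10$ exposed bits through window $r+1$. By $\mathcal E_2$, every hub maximizer in this period belongs to the smaller set $\mathcal G$ of $I_{ra}$. It is therefore also the maximizer for $I_{ra}$, and the hub answers agree. The other losses are identical, which completes the induction.

For $r=\lfloor K/a\rfloor-1$ the two runs coincide entirely. By $\mathcal E_3$, their output does not list $v_K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $M=1+100\max_{\Pcal(\sigma)}\Omega$ and $\alpha=\sqrt{\mu/(\eta M)}$. Replace each $\ell_i(w)$ by $M\ell_i(\alpha w)$. By \eqref{eq:smooth}, the new losses are $L$-smooth. Their objective \eqref{eq:obj} satisfies
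\[
M\big(F_0(\alpha w)-0.01\big)\le F(w)\le MF_0(\alpha w).
\]
For small $c_0$, the number of calls in the theorem is at most $\lfloor K/a\rfloor T_0$. By Lemma~\ref{lem:info}, with probability at least $0.6$ the event $\mathcal E_0$ holds and $\alpha\hat w$ does not list $v_K$. Lemma~\ref{lem:geometry} then gives
\[
F(\hat w)-F^\star\ge0.04M,\qquad 0.08M\le F(0)-F^\star\le813M .
\]
By averaging, some fixed instance has this property with probability at least $0.6$ over the randomness of the algorithm. \qed

Before rescaling, the losses are non-negative at $0$ and their gradients there have norm $n^{O(1)}$. Strong convexity then shows that $\Delta_0=n^{O(1)}M$ is valid, as stated in Section~\ref{sec:lower}.

\section{Technical Results from Convex Optimization}\label{app:tech}

\begin{fact}[{\citealp[Theorem 2.1]{katyusha}}]\label{f:kat}
Let $f_1,\dots,f_n$ be convex and $L'$-smooth, and let $\psi$ be closed and $\mu'$-strongly convex. For $0<\epsilon\le1/2$, Katyusha reduces the expected suboptimality of $\frac1n\sum_if_i+\psi$ by the factor $\epsilon$ with $O((n+\sqrt{nL'/\mu'})\ln(1/\epsilon))$ component gradients. It uses full passes, uniform samples and proximal steps on $\psi$.
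\end{fact}

The next two facts are standard; see \citet[Chapters 6 and 10]{beck}.

\begin{fact}\label{f:pg}
Let $f$ be convex and $L'$-smooth, let $\psi$ be closed and convex, and let $\bar w$ minimize $f+\psi$. The map $T(v)=\argmin_w\{\psi(w)+\ip{\nabla f(v),w}+\frac{L'}2\norm{w-v}^2\}$ is nonexpansive and fixes $\bar w$. Moreover, $(f+\psi)(T(v))-(f+\psi)(\bar w)\le\frac{L'}2\norm{v-\bar w}^2$.
\end{fact}

\begin{fact}\label{f:moreau}
Let $f$ be convex and $G'$-Lipschitz. Its Moreau envelope $\tilde f(x)=\min_y\{f(y)+\norm{y-x}^2/(2t)\}$ with parameter $t>0$ is convex and $(1/t)$-smooth, and $f-tG'^2/2\le\tilde f\le f$. The minimizer $y$ satisfies $\norm{y-x}\le tG'$, and $\nabla\tilde f(x)=(x-y)/t$.
\end{fact}

\end{document}
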